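\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,enumerate,framed,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\def\zero{\bm{0}} \def\one{\bm{1}}
\def\a{\bm{a}} \def\e{\bm{e}} \def\g{\bm{g}} \def\kk{\bm{k}}
\def\uu{\bm{u}} \def\vv{\bm{v}} \def\w{\bm{w}}
\def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}}
\def\lam{\bm{\lambda}}
\def\DC{\mathcal{D}} \def\EC{\mathcal{E}} \def\LC{\mathcal{L}}
\def\PC{\mathcal{P}} \def\RC{\mathcal{R}}
\def\Real{\mathbb{R}} \def\trans{\top}
\def\diag{\mathrm{diag}} \def\rank{\mathrm{rank}} \def\scale{\mathrm{scale}}

\title{Endmember Extraction Without Pure Pixels Under Multiple Scattering:
Exact Band Threshold and Polynomial-Time Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Endmember extraction recovers the spectra of the materials in a scene from a hyperspectral image.
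Self-dictionary methods such as Hottopixx need a pure pixel for every material, and they treat multiply scattered light as an error term.
We show that this light can take the place of the pure pixels.
Consider the generalized bilinear model with $r$ generic endmembers and mixing coefficients of full rank.
We prove that a noiseless image with more than $(r+1)(r+2)/2$ bands determines the endmembers, however strongly its pixels are mixed.
With fewer than $(r+1)(r+2)/2$ bands, uniqueness fails.
The earlier condition requires on the order of $r^4$ bands.
We also give two polynomial-time algorithms.
The first works at the threshold when the scattering is weak.
The second uses more bands and handles scattering of any strength and finite order, for every interaction pattern that permits identification.
Both read the image once and are robust to noise.
\end{abstract}

\section{Introduction} \label{Sec: introduction}
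A hyperspectral image (HSI) records a spectrum of $d$ bands at each of its $n$ pixels.
A pixel usually covers several materials, called endmembers, and the first task in analyzing the image is to estimate their signatures $\w_1,\ldots,\w_r$.
Under the linear mixing model (LMM), the pixels lie in the simplex spanned by the signatures.
This alone does not determine the signatures, because any larger simplex fits the data equally well.
For this reason, one commonly assumes that each endmember has a pure pixel.

Hottopixx \cite{Bit12, Miz22} is a linear programming method that provably extracts the endmembers under this assumption.
Mizutani \cite{Miz24} made it applicable to real HSIs by combining a top-$r$ truncated singular value decomposition (SVD) with row and column generation.
That study also tested the method on data from the generalized bilinear model (GBM) \cite{Hal11}, in which light reflected by two materials contributes the entrywise products $\w_p \odot \w_q$.
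In those tests the products act as a disturbance, and the singular directions that they create are removed by the truncation.

This paper examines what the removed directions contain.
The linear terms reveal only the affine hull of the signatures.
In contrast, the span of the products $\w_p \odot \w_q$ with $p<q$ changes when the signatures move within that hull.
It can therefore locate the vertices of the simplex even if no pixel is near them.
That bilinear terms can restore uniqueness was observed by Deville \cite{Dev19}, under a condition that needs $\Theta(r^4)$ bands.
This leaves two questions: how many bands are really needed, and can the endmembers be computed efficiently?
Our answers are as follows.

\paragraph{Determining the number of bands}
Theorem \ref{Thm: threshold} shows that the threshold for generic signatures is
\[
 d_r = \frac{(r+1)(r+2)}{2}.
\]
The endmembers are unique for $d>d_r$ and have finitely many candidates for $d=d_r$.
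For $d<d_r$, they can be deformed continuously without changing a highly mixed image.
For instance, 67 bands suffice for ten endmembers.

\paragraph{Extracting endmembers at the threshold}
Algorithm \ref{Alg: weak} solves one $r \times r$ eigenvalue problem and then takes Gauss--Newton steps.
Theorem \ref{Thm: weak} shows that it recovers generic endmembers for every $d \ge d_r$, provided that the scattering is sufficiently weak.
In the absence of noise, an arbitrarily small amount of scattering is enough.

\paragraph{Handling any strength and order}
Algorithm \ref{Alg: general} places no restriction on the strength.
It applies to products of any finite order, and it is not told which materials interact.
Theorem \ref{Thm: general} characterizes the interaction patterns that permit identification and shows that the algorithm succeeds on all of them, given enough bands.
For the GBM it uses $r^4/24+O(r^3)$ bands.

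Neither algorithm assumes pure pixels, sparse abundances, or a particular abundance distribution.
Under white noise of any variance, their errors decrease as $n^{-1/2}$.
To our knowledge, they are the first polynomial-time algorithms with a recovery guarantee for the GBM that do not need pure pixels.

\subsection{Organization of This Paper}
Sections \ref{Sec: related} and \ref{Sec: preliminaries} cover earlier work and notation.
Section \ref{Sec: problem} states the problem, and Section \ref{Sec: threshold} gives the threshold.
Sections \ref{Sec: weak} and \ref{Sec: general} describe the algorithms.
The proofs are in the appendices.

\section{Related Work} \label{Sec: related}
\subsubsection{Linear Mixing}
Arora et al.\ \cite{Aro12} showed that pure pixels make endmember extraction tractable under the LMM, and Hottopixx belongs to the line of work that followed.
Lin et al.\ \cite{Lin15} proved that the minimum volume enclosing simplex identifies the endmembers without pure pixels if the abundances are spread widely enough.
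Neither assumption holds when all pixels lie near the center of the simplex.

\subsubsection{Nonlinear Mixing}
Models and methods are surveyed in \cite{Dob14}.
Two studies are closest to ours.
Deville \cite{Dev19} analyzed the uniqueness of bilinear factorizations through the subspace spanned by the data, and proposed local optimization methods for fitting it.
We adopt this point of view.
His analysis assumes linear independence of products of up to four signatures, which requires $\Theta(r^4)$ bands; see also the discussion in \cite{Ker21}.
Kervazo, Gillis and Dobigeon \cite{Ker21} gave provably robust algorithms for linear-quadratic mixtures.
They allow the squares $\w_p \odot \w_p$ and need no full-rank condition on the quadratic coefficients, but they assume pure pixels.

\subsubsection{Techniques}
We use several known ideas.
Passing from finitely many solutions to one by adding a generic measurement is a standard argument; see, e.g., \cite{Bre23}.
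The eigenvalue step of Algorithm \ref{Alg: weak} is the simultaneous diagonalization used for tensor decomposition \cite{Leu93}, whose stability was studied in \cite{Bha14}.
Algorithm \ref{Alg: general} finds hidden coordinates from a Lie algebra of symmetries, as is done for varieties in \cite{Gra06, Kah24} and for polynomials in \cite{Kay12}.
Lemma \ref{Lem: derivation} is a quantitative counterpart of the description of toric automorphisms by roots \cite{Dem70, Bru99}.

\section{Preliminaries} \label{Sec: preliminaries}
\subsection{Notation}
We write $\one$ for the all-ones vector, $\e_p$ for the $p$th unit vector, and $O$ for a zero matrix.
The $p$th column of $X$ is $\x_p$, and $\sigma_k(X)$ is its $k$th largest singular value.
The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
The symbols $\odot$ and $\otimes$ denote the entrywise and Kronecker products.
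For a polynomial $f$ in $x_1,\ldots,x_r$ and $W \in \Real^{d \times r}$, the vector $f(W) \in \Real^d$ lists the values of $f$ at the rows of $W$.

A statement holds for \textit{generic} $W$ if it holds outside a set of Lebesgue measure zero.
Running times count arithmetic operations, with eigenvalue decompositions and SVDs charged their usual cubic cost.
We assume $r \ge 2$ throughout.

\subsection{Perturbation of Subspaces and Eigenvectors}
We need two standard facts; see \cite{Ste90}.
\begin{enumerate}[(F1)]
\item Let $X$ have rank $k$.
Let $\Pi$ and $\hat\Pi$ project onto the spans of the top $k$ left singular vectors of $X$ and $\hat X$.
Then $\|\hat\Pi-\Pi\| \le 2\|\hat X-X\|/\sigma_k(X)$, and likewise for right singular vectors.
Each orthonormal basis matrix for the range of $\hat\Pi$ is within $\sqrt2\|\hat\Pi-\Pi\|$ of one for the range of $\Pi$.
\item Let $\Lambda$ be a real diagonal matrix whose diagonal entries are at least $\Delta>0$ apart, and let $E$ be real with $\|E\| \le \Delta/4$.
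Then $\Lambda+E$ has distinct real eigenvalues, and the one nearest to $\Lambda(i,i)$ has an eigenvector within $2\|E\|/\Delta$ of $\e_i$.
\end{enumerate}

\section{Endmember Extraction Under the GBM} \label{Sec: problem}
\subsection{Problem Formulation}
Let $W=[\w_1,\ldots,\w_r] \in [0,1]^{d \times r}$.
The GBM describes the $j$th pixel as
\[
 \a_j = \sum_{p} h_{pj}\w_p + \sum_{p<q} \xi_{pqj}h_{pj}h_{qj}\, \w_p \odot \w_q + \vv_j,
\]
where $h_{pj} \ge 0$, $\sum_p h_{pj}=1$, $0 \le \xi_{pqj} \le 1$, and $\vv_j$ is noise.
Let $B(W)$ have the columns $\w_p \odot \w_q$ for $p<q$.
Let $H$ and $G$ have the entries $h_{pj}$ and $\xi_{pqj}h_{pj}h_{qj}$.
With $m=r(r+1)/2$, we obtain
\begin{align} \label{Eq: model}
 A = A_0+V, \quad A_0=\Phi(W)\,C,
\end{align}
where
\[
 \Phi(W)=[W, B(W)] \in \Real^{d \times m}, \quad
 C=\begin{bmatrix} H \\ G \end{bmatrix} \in \Real^{m \times n}.
\]

\begin{framed}
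\begin{prob} \label{Prob: main}
Given $r$ and the matrix $A$ in (\ref{Eq: model}) with $\rank(C)=m$, estimate $W$ up to the order of its columns.
\end{prob}
\end{framed}

The rank condition replaces the pure pixel assumption.
It holds almost surely if $n \ge m$ and the parameters $(h_{pj},\xi_{pqj})$ of the pixels are drawn independently from any density on their domain.
Indeed, the $m$ polynomials $h_p$ and $\xi_{pq}h_ph_q$ are linearly independent there.
In particular, all abundances may be arbitrarily close to $1/r$.

Since $\one^\trans H=\one^\trans$ and $C$ has rank $m$, the differences of the columns of $A_0$ span
\begin{align} \label{Eq: L}
 L(W)=\mathrm{span}\{\w_p-\w_q,\ \w_p \odot \w_q \mid p<q\}.
\end{align}
We denote the orthogonal projector onto $L(W)^\perp$ by $P_*$.

\subsection{Preprocessing and Noise Level} \label{Subsec: preprocessing}
Both algorithms use the image only through $\bar\a=A\one/n$ and $AA^\trans$, which are computed in one pass.
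From them we form:
\begin{itemize}
\item the matrix $U_k$ of the top $k$ orthonormal eigenvectors of $AA^\trans$;
\item the projector $P$ onto the orthogonal complement of the top $m-1$ eigenvectors of $AA^\trans/n-\bar\a\bar\a^\trans$;
\item the vector $\uu=P\bar\a$ and the map $\scale(\x)=(\uu^\trans\uu/\uu^\trans\x)\,\x$.
\end{itemize}
Without noise, and with $\Phi(W)$ of rank $m$, we have $P=P_*$, and $\scale$ sends each nonzero multiple of $\w_p$ to $\w_p$.

Adding a multiple of $I$ does not change eigenvectors.
We therefore measure the noise by
\begin{align*}
 \epsilon &= \min_{s \ge 0}\Big\|\frac{AA^\trans-A_0A_0^\trans}{n}-sI\Big\|+\frac{\|V\one\|}{n}, &
 \delta &= \frac{n\,\epsilon}{\sigma_m(C)^2}.
\end{align*}

\begin{remark} \label{Rem: white}
Suppose that the entries of $V$ are independent of each other and of $C$, with mean zero, variance $\sigma^2$, and fourth moments at most $\mu$.
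The entries of $A_0$ are at most $m$ in absolute value.
Hence the expected squared Frobenius norms of $VA_0^\trans/n$, $VV^\trans/n-\sigma^2I$ and $V\one/n$ are at most $\sigma^2d^2m^2/n$, $\mu d^2/n$ and $\sigma^2d/n$.
This gives
\[
 \mathbb{E}\,\epsilon \le d\,(3m\sigma+\sqrt\mu)/\sqrt n.
\]
If $CC^\trans/n$ tends to a nonsingular matrix, then $\delta=O(n^{-1/2})$ in probability, whatever the value of $\sigma$.
\end{remark}

\section{The Number of Bands Needed} \label{Sec: threshold}
A \textit{factorization} of $A_0$ is a pair $(W',C') \in \Real^{d \times r} \times \Real^{m \times n}$ such that $A_0=\Phi(W')C'$ and the first $r$ rows of $C'$ sum to $\one^\trans$.
We impose no inequalities on $W'$ or $C'$.

\begin{thm} \label{Thm: threshold}
For generic $W$ and every $C$ as in Problem \ref{Prob: main}, the following hold.
\begin{enumerate}[(i)]
\item If $d>d_r$, then in every factorization of $A_0$ the matrix $W'$ is a column permutation of $W$.
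\item If $d=d_r$, then $A_0$ has finitely many factorizations.
\item Let $d<d_r$, and let all $W(i,p)$, $h_{pj}$ and $\xi_{pqj}$ lie in the open interval $(0,1)$.
Then there is a curve of matrices $W'$ through $W$, each of which gives a factorization of $A_0$ satisfying all constraints of the GBM.
\end{enumerate}
\end{thm}
The proof is given in Appendix \ref{Appx: threshold}.
The value $d_r=m+r+1$ comes from counting parameters.
The pixels determine an affine subspace of dimension $m-1$, which has $m(d-m+1)$ degrees of freedom, while $W$ has $dr$.
These numbers satisfy
\begin{align} \label{Eq: count}
 m(d-m+1)-dr=(m-r)(d-d_r).
\end{align}
The main difficulty is to show that none of the equations is redundant at $d=d_r$.

The derivative of $\Phi$ at $W$ in the direction $Y \in \Real^{d \times r}$ is
\[
 \Phi'_W(Y)=\big[\,Y,\ (\w_p \odot \y_q+\y_p \odot \w_q)_{p<q}\,\big].
\]
We define
\[
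 \gamma(W)=\min_{\|Y\|_F=1}\|P_*\Phi'_W(Y)\|_F.
\]
It measures how fast the affine subspace must move when the signatures move.

\begin{lem} \label{Lem: rigid}
If $d \ge d_r$, then $\sigma_m(\Phi(W))>0$ and $\gamma(W)>0$ for generic $W$.
\end{lem}
Appendix \ref{Appx: rigid} proves this by constructing, for each $r$, an explicit matrix with exactly $d_r$ rows.

\section{Extraction Under Weak Scattering} \label{Sec: weak}
\subsection{Algorithm Outline}
Let $\z \in L(W)^\perp$.
The $(p,q)$th entry of $W^\trans\diag(\z)W$ is $\z^\trans(\w_p \odot \w_q)$, which vanishes for $p \ne q$.
Thus the signatures diagonalize all the quadratic forms $\diag(\z)$ on the range of $W$ at once.
If this range is known, two such forms give the signatures through an eigenvalue problem.

The truncated SVD approximates the range when the \textit{scattering strength}
\[
 \tau=\|B(W)G\|/\sigma_r(H)
\]
is small.
The resulting estimate has an error proportional to $\tau$.
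We remove that error by applying the Gauss--Newton method to
\[
 F(X)=P\,[\,X-\bar\a\one^\trans,\ B(X)\,],
\]
which vanishes at $X=W$ in the noiseless case.

\subsection{Description and Guarantee}
\begin{algorithm}[h]
\caption{Extraction under weak scattering} \label{Alg: weak}
\smallskip
Input: $A \in \Real^{d \times n}$ and positive integers $r$ and $t$. \\
Output: $X_t \in \Real^{d \times r}$.
\begin{enumerate}[1:]
\item Compute $U=U_r$, $P$ and $\uu$ as in Section \ref{Subsec: preprocessing}.
\item Draw independent standard Gaussian vectors $\g_1,\g_2 \in \Real^d$, and set $Q_i=U^\trans\diag(P\g_i)U$ for $i=1,2$.
\item Compute eigenvectors $\y_1,\ldots,\y_r$ of $Q_2^{-1}Q_1$, and set $X_0=[\scale(U\y_1),\ldots,\scale(U\y_r)]$.
\item For $i=0,\ldots,t-1$, set
\[
 X_{i+1}=X_i+\arg\min_Y\|F(X_i)+P\Phi'_{X_i}(Y)\|_F.
\]
\end{enumerate}
\end{algorithm}

\begin{thm} \label{Thm: weak}
There are absolute constants $c_1>c_2>0$ with the following property.
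Let $A$ be as in Problem \ref{Prob: main}, and let $\kappa$ be a real number with
\[
 \kappa \ge \max\{d,\ 1/\sigma_m(\Phi(W)),\ 1/\gamma(W)\}.
\]
If $\tau,\delta \le \kappa^{-c_1}$, then with probability at least $1-1/\kappa$, after the columns of $W$ are reordered,
\[
 \|X_t-W\|_F \le 4^{-t}+\kappa^{c_2}\delta.
\]
\end{thm}
The proof is given in Appendix \ref{Appx: weak}.
By Lemma \ref{Lem: rigid}, such a $\kappa$ exists for generic $W$ whenever $d \ge d_r$.
By Theorem \ref{Thm: threshold} (iii), no method can achieve exact recovery with fewer bands.

The algorithm does not need to know $\kappa$, $\tau$ or $\delta$.
Each iteration solves a least squares problem with $dm$ equations and $dr$ unknowns, so the total cost is $O(nd^2+td^3r^4)$.

\section{Extraction Under Scattering of Any Strength and Order} \label{Sec: general}
\subsection{Interaction Patterns}
Light that meets material $p$ exactly $\kk(p)$ times contributes the spectrum $\w^{\kk}=x^{\kk}(W)$, where $x^{\kk}=\prod_p x_p^{\kk(p)}$.
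An \textit{interaction pattern} is a finite set $\EC \subset \mathbb{Z}_+^r \setminus \{\zero\}$ that contains $\e_1,\ldots,\e_r$ and is closed downward.
That is, $\kk \in \EC$ implies $\kk' \in \EC$ for all nonzero $\kk' \in \mathbb{Z}_+^r$ with $\kk' \le \kk$.

In this section we set $m=|\EC|$ and use (\ref{Eq: model}) with $\Phi(W)=[\w^{\kk} \mid \kk \in \EC]$.
We assume that $W \in [0,1]^{d \times r}$, that $C \in [-1,1]^{m \times n}$ has rank $m$, and that its rows indexed by $\e_1,\ldots,\e_r$ sum to $\one^\trans$.
In (\ref{Eq: L}), the products are replaced by all nonlinear columns of $\Phi(W)$.
Section \ref{Subsec: preprocessing} then applies without change.
We also define
\[
 \EC_2=\EC \cup (\EC+\EC), \quad M=|\EC_2|, \quad \Phi_2(W)=[\w^{\kk} \mid \kk \in \EC_2].
\]
Distinct monomials are linearly independent, so $\Phi_2(W)$ has rank $M$ for generic $W$ when $d \ge M$.
Note that $M \le m(m+3)/2$.

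An ordered pair $(p,q)$ with $p \ne q$ is a \textit{fold} of $\EC$ if
\[
 \kk-\e_p+\e_q \in \EC \quad \text{for all } \kk \in \EC \text{ with } \kk(p) \ge 1.
\]
In words, $q$ can replace $p$ in every interaction.
The GBM has no fold, since it contains $\e_p+\e_q$ but not $2\e_q$.
The same holds for the products of up to $s$ distinct materials, for any $s \ge 2$.
If only the pairs in some graph interact, then $(p,q)$ is a fold exactly when every neighbor of $p$ is a neighbor of $q$.

\subsection{Description and Guarantee}
For $\lam \in \Real^r$, the linear map $\w^{\kk} \mapsto (\lam^\trans\kk)\w^{\kk}$ satisfies the product rule with respect to $\odot$.
The product rule is a linear condition on a map, and it can be written down from any basis of the range of $A_0$.
We will show that, in the absence of folds, it has no other solutions.
The eigenvectors of a random solution are then the vectors $\w^{\kk}$, and $\uu$ singles out the linear ones.

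\begin{algorithm}[h]
\caption{Extraction under general scattering} \label{Alg: general}
\smallskip
Input: $A \in \Real^{d \times n}$ and positive integers $r$, $m$ and $M$. \\
Output: $X \in \Real^{d \times r}$.
\begin{enumerate}[1:]
\item Compute $S=U_m$ and $\uu$ as in Section \ref{Subsec: preprocessing}.
\item Form $\Gamma=[S,(\bm{s}_i \odot \bm{s}_j)_{i,j=1}^m]$, with the pairs in lexicographic order.
Let $\Pi$ project onto the orthogonal complement of its top $M$ right singular vectors.
\item For $D \in \Real^{m \times m}$, define
\[
 \LC(D)=\Gamma\begin{bmatrix} D & O \\ O & D \otimes I+I \otimes D \end{bmatrix}\Pi.
\]
Let $\DC$ be the span of the right singular vectors of the linear map $\LC$ for its $r$ smallest singular values.
\item Project a standard Gaussian $m \times m$ matrix onto $\DC$, and compute unit eigenvectors $\y_1,\ldots,\y_m$ of the result.
\item Return $\scale(S\y_i)$ for the $r$ indices $i$ with the largest $|\uu^\trans S\y_i|$.
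\end{enumerate}
\end{algorithm}

\begin{thm} \label{Thm: general}
There are absolute constants $c_3>c_4>0$ such that the following hold for every interaction pattern $\EC$.
\begin{enumerate}[(i)]
\item Suppose that $\EC$ has no fold and $\Phi_2(W)$ has rank $M$.
Let $\kappa \ge \max\{d,1/\sigma_M(\Phi_2(W))\}$ and $\delta \le \kappa^{-c_3}$.
Then with probability at least $1-1/\kappa$, after the columns of $W$ are reordered, the output of Algorithm \ref{Alg: general} satisfies
\[
 \|X-W\|_F \le \kappa^{c_4}\delta.
\]
\item Suppose that $(p,q)$ is a fold.
For $s \ne 1$, let $W_s$ be obtained from $W$ by replacing $\w_p$ with $(1-s)\w_p+s\w_q$.
Then $A_0$ has a factorization $(W_s,C_s)$, and $C_s \to C$ as $s \to 0$.
\end{enumerate}
\end{thm}
The proof is given in Appendix \ref{Appx: general}.
Since $m \le d$, the cost is $O(nd^2)$ plus a fixed polynomial in $d$, regardless of the order of scattering.
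Without noise, we may let $\kappa \to \infty$, so the output is exact almost surely.
In that case $A$ is the only input needed: the proof shows that $m$, $M$ and $r$ are the rank of $A$, the rank of $\Gamma$ and the nullity of $\LC$.

For the GBM, counting monomials gives $M=2r+4\binom r2+4\binom r3+\binom r4$.
Table \ref{Tab: bands} lists the resulting requirements.

\begin{table}[h]
\centering
\caption{Numbers of bands that suffice for generic signatures under the GBM.}
\label{Tab: bands}
\begin{tabular}{l r r r r}
\hline
Number of endmembers $r$ & 3 & 4 & 6 & 10 \\
\hline
Uniqueness (Theorem \ref{Thm: threshold}) & 11 & 16 & 29 & 67 \\
Weak scattering (Theorem \ref{Thm: weak}) & 10 & 15 & 28 & 66 \\
Any strength (Theorem \ref{Thm: general}) & 22 & 49 & 167 & 890 \\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
Under the LMM, a highly mixed scene does not determine its endmembers.
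Under the GBM it does, once the number of bands exceeds $(r+1)(r+2)/2$.
In the two regimes treated here, the mean and covariance of the pixels are enough to compute them in polynomial time.

The results have limits.
They depend on the absence of folds, so they do not cover the linear-quadratic model with all squares included.
The condition number $\kappa$ may be large for smooth or similar signatures, we have not optimized the exponents, and we have not tested the algorithms on real HSIs.

Two theoretical questions remain.
One is whether strong scattering can be handled in polynomial time with $O(r^2)$ bands.
The other is to find the exact threshold for interaction patterns of higher order.

\appendices

\section{Proof of Lemma \ref{Lem: rigid}} \label{Appx: rigid}
Let $\PC$ be the span of the monomials $x_p$ and $x_px_q$ with $p<q$.
Let $\PC_0$ consist of those members whose linear coefficients sum to zero.
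Then $L(W)=\{f(W) \mid f \in \PC_0\}$.

\begin{IEEEproof}
Consider two properties of $W$.
\begin{enumerate}[(a)]
\item If $f \in \PC$ and $f(W)=\zero$, then $f=0$.
\item If $f_p,g_{pq} \in \PC_0$ satisfy
\begin{align} \label{Eq: system}
 (x_qf_p+x_pf_q-g_{pq})(W)=\zero \quad \text{for all } p<q,
\end{align}
then all $f_p$ and $g_{pq}$ are zero.
\end{enumerate}
Property (a) means $\sigma_m(\Phi(W))>0$.
Property (b) implies $\gamma(W)>0$, because $P_*\Phi'_W(Y)=O$ gives a solution of (\ref{Eq: system}) with $\y_p=f_p(W)$.
Each property says that a matrix with entries polynomial in $W$ has full column rank, and each survives the addition of rows to $W$.
It therefore suffices to find one real matrix with $d_r=m+r+1$ rows that has both.

As the first $m$ rows, take the vectors $\e_p$ and $\e_p+\e_q$ with $p<q$.
These already give (a).
To study (b), write
\[
 f_p=\sum_{k}\alpha_{pk}x_k+\sum_{\{s,t\}}\beta_p(st)\,x_sx_t,
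\]
where $\{s,t\}$ ranges over two-element sets.
Define
\begin{align*}
 R_{pq}={}&(x_q^2-x_q)\,\partial_qf_p+x_q\sum_{\{s,t\} \not\ni q}\beta_p(st)\,x_sx_t \\
 &+(x_p^2-x_p)\,\partial_pf_q+x_p\sum_{\{s,t\} \not\ni p}\beta_q(st)\,x_sx_t.
\end{align*}
From $f_p=x_q\partial_qf_p+f_p|_{x_q=0}$, we see that $x_qf_p+x_pf_q-R_{pq}$ belongs to $\PC$ and has the linear part $\alpha_{pq}x_q+\alpha_{qp}x_p$.
Moreover, $R_{pq}$ vanishes at the first $m$ rows.
Hence (\ref{Eq: system}) at those rows forces $g_{pq}=x_qf_p+x_pf_q-R_{pq}$.
Since $g_{pq} \in \PC_0$, we get
\begin{align} \label{Eq: skew}
 \alpha_{pq}+\alpha_{qp}=0 \quad (p \ne q).
\end{align}
At the other rows, (\ref{Eq: system}) says that $R_{pq}$ vanishes.

We now choose the remaining $r+1$ rows so that all $\beta_p(st)$ and all $\alpha_{pq}$ with $p \ne q$ must be zero.
Then $f_p \in \PC_0$ gives $\alpha_{pp}=0$, and (b) follows.

\fbox{Case $r \ge 4$} \
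Take the rows $\one-\e_i$ for $i=1,\ldots,r$ and the row $(2,3,\ldots,r+1)$.
For $i \ne j$, let $N_p(ij)$ be the sum of $\beta_p(st)$ over the sets $\{s,t\}$ disjoint from $\{i,j\}$.
Evaluating $R_{pq}$ at $\one-\e_p$ gives $N_p(pq)=0$.
Evaluating it at $\one-\e_i$ with $i \ne p,q$ gives $N_p(iq)+N_q(ip)=0$.
Thus any two of the three numbers $N_p(iq)$, $N_q(ip)$ and $N_i(pq)$ sum to zero, and all three vanish.
We conclude that $N_p(ij)=0$ for all $p$ and all $i \ne j$.

Fix $p$.
Let $T$ be the sum of all $\beta_p(st)$, and let $T_i=\sum_{j \ne i}\beta_p(ij)$.
Then
\[
 0=N_p(ij)=T-T_i-T_j+\beta_p(ij).
\]
Summing over all sets $\{i,j\}$ gives $\binom{r-2}{2}T=0$, so $T=0$.
Summing over $j \ne i$ and using $\sum_jT_j=2T$ gives $(r-3)T_i=0$.
Hence $\beta_p(ij)=0$.
The last row now gives $q(q+1)\alpha_{pq}+p(p+1)\alpha_{qp}=0$.
Together with (\ref{Eq: skew}), this yields $\alpha_{pq}=0$.

\fbox{Case $r=3$} \
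For $\{p,q,s\}=\{1,2,3\}$, put $b_{pq}=\beta_p(pq)$ and $c_p=\beta_p(qs)$.
Then
\begin{align*}
 R_{pq}={}&(x_q^2-x_q)(\alpha_{pq}+b_{pq}x_p+c_px_s) \\
 &+(x_p^2-x_p)(\alpha_{qp}+b_{qp}x_q+c_qx_s) \\
 &+(b_{ps}+b_{qs})\,x_1x_2x_3.
\end{align*}
Take the row $(1,1,1)$ and the three cyclic shifts of $(2,-1,0)$.
The first row gives $b_{ps}+b_{qs}=0$ for every ordering of the indices.

Let $(p,q,s)$ be any cyclic shift of $(1,2,3)$.
The rows with $(x_p,x_q,x_s)=(0,2,-1)$ and $(-1,0,2)$ give $\alpha_{pq}=c_p$ and $\alpha_{qp}=-2c_q$.
By (\ref{Eq: skew}), $c_p=2c_q$.
Going around the cycle gives $c_p=8c_p$, so $c_p=\alpha_{pq}=\alpha_{qp}=0$.
The row with $(x_p,x_q,x_s)=(2,-1,0)$ then gives $b_{qp}=2b_{pq}$, and thus $b_{sp}=-2b_{pq}$.
Going around the cycle gives $b_{pq}=-8b_{pq}$, so $b_{pq}=b_{qp}=0$.

\fbox{Case $r=2$} \
Here
\begin{align*}
 R_{12}={}&(x_2^2-x_2)(\alpha_{12}+\beta_1(12)x_1) \\
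 &+(x_1^2-x_1)(\alpha_{21}+\beta_2(12)x_2).
\end{align*}
The row $(0,2)$ and (\ref{Eq: skew}) give $\alpha_{12}=\alpha_{21}=0$.
The rows $(1,2)$ and $(2,1)$ give $\beta_1(12)=\beta_2(12)=0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm: threshold}} \label{Appx: threshold}
\begin{IEEEproof}
We absorb the sum-to-one constraint by setting
\[
 \bar\Phi(W)=\begin{bmatrix} W & B(W) \\ \one^\trans & \zero^\trans \end{bmatrix}, \quad
 \bar A=\begin{bmatrix} A_0 \\ \one^\trans \end{bmatrix}.
\]
A factorization is a solution of $\bar A=\bar\Phi(W')C'$.
Let $\RC(W)$ be the range of $\bar\Phi(W)$, and let $\Omega$ be the open set where its dimension is $m$.
If $W \in \Omega$, then $\bar A$ has rank $m$.
Every factorization then satisfies $W' \in \Omega$ and $\RC(W')=\RC(W)$, and $W'$ determines $C'$.

The map $\RC$ is smooth from $\Omega$ to the manifold of $m$-dimensional subspaces of $\Real^{d+1}$, whose dimension is $m(d-m+1)$.
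A direction $Y$ is in the kernel of its differential exactly when the columns of $\Phi'_W(Y)$, extended by a zero, lie in $\RC(W)$.
This is equivalent to $P_*\Phi'_W(Y)=O$.

\fbox{Part (ii)} \
By (\ref{Eq: count}), the domain and target of $\RC$ have the same dimension.
By Lemma \ref{Lem: rigid}, $\RC$ is a local diffeomorphism outside a null set.
Hence preimages of null sets are null.
By Sard's theorem, $\RC(W)$ is therefore a regular value for generic $W$.
Its preimage is discrete and semialgebraic, and thus finite.

\fbox{Part (i)} \
Let $W_0$ consist of the first $d_r$ rows of $W$.
Suppose that $\bar\Phi(W_0)$ has rank $m$ and that $\RC(W_0)$ has a finite preimage, as is true generically.
For any factorization, $\bar\Phi(W')=\bar\Phi(W)T$ with $T$ invertible.
Restricting this identity to the first $d_r$ rows and the last row shows that $T$ belongs to a finite set depending only on $W_0$.

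The columns of such a $T$ are the coefficient vectors of polynomials $f_p,g_{pq} \in \PC$ with $\w'_p=f_p(W)$ and $\w'_p \odot \w'_q=g_{pq}(W)$.
Thus $f_pf_q-g_{pq}$ vanishes at row $d_r+1$ of $W$.
For fixed $W_0$, only finitely many polynomials arise in this way, and almost every choice of that row avoids the zeros of all the nonzero ones.
For such a choice, $f_pf_q=g_{pq}$ identically.

The last row of $\bar\Phi$ shows that the linear coefficients of each $f_p$ sum to one.
Since $f_pf_q$ has degree at most two, each $f_p$ is a nonzero linear form.
Since $f_pf_q$ contains no square, these $r$ forms involve pairwise disjoint sets of variables.
Hence $f_p=x_{\pi(p)}$ for a permutation $\pi$, and $\w'_p=\w_{\pi(p)}$.
The set of $W$ for which $\RC(W)$ has another preimage is semialgebraic, and so measurable.
Fubini's theorem shows that it is null.

\fbox{Part (iii)} \
The monomials spanning $\PC$ are linearly independent, so $\bar\Phi(W)$ has rank $\min\{d+1,m\}$ for generic $W$.
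If $d+1 \le m$, then $\RC$ equals $\Real^{d+1}$ near $W$.
Otherwise, the differential of $\RC$ has constant rank near a generic $W$, and this rank is less than $dr$ by (\ref{Eq: count}).
In both cases, the constant rank theorem gives a curve of matrices $W'$ through $W$ with $\RC(W')=\RC(W)$.
Using the pseudoinverse, set
\[
 C'=C+\bar\Phi(W')^\dagger\big(\bar\Phi(W)-\bar\Phi(W')\big)C.
\]
Then $\bar\Phi(W')C'=\bar A$, and $C' \to C$ as $W' \to W$.
The inequalities of the GBM hold strictly at $(W,C)$, so they hold on a part of the curve around $W$.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm: weak}} \label{Appx: weak}
In this appendix and the next, $a \lesssim b$ means $a \le \kappa^cb$ for an absolute constant $c$.
As $\kappa \ge d \ge m \ge r \ge 2$, this notation absorbs numerical constants and fixed powers of the dimensions.
We call a quantity \textit{small} if it is at most $\kappa^{-c}$ for a sufficiently large absolute $c$.
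Only a bounded number of these estimates are combined, and $c_1$ and $c_3$ are chosen last.

The following lemma holds for every interaction pattern.
Put $\bar\a_0=A_0\one/n$ and $\uu_*=P_*\bar\a_0$.

\begin{lem} \label{Lem: preprocessing}
Let $\kappa \ge \max\{d,1/\sigma_m(\Phi(W))\}$, and let $\delta$ be small.
\begin{enumerate}[(i)]
\item We have $P_*\w_p=\uu_*$ for all $p$, and $\|\uu_*\| \ge \kappa^{-2}$.
\item The quantities $\|P-P_*\|$, $\|\bar\a-\bar\a_0\|$ and $\|\uu-\uu_*\|$ are $\lesssim \delta$.
Moreover, $\|U_m-S_*\| \lesssim \delta$ for some orthonormal basis matrix $S_*$ of the range of $\Phi(W)$.
\item If $\|\x-\w_p\|$ is small, then $\|\scale(s\x)-\w_p\| \lesssim \|\x-\w_p\|+\delta$ for all $s \ne 0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Each column of $A_0$ lies in $\w_p+L(W)$, so $P_*\w_p=\uu_*$.
Thus $\uu_*$ is a combination of the columns of $\Phi(W)$ whose $r$ linear coefficients sum to one.
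Its norm is at least $\sigma_m(\Phi(W))/\sqrt r$, which proves (i).

The matrix $A_0A_0^\trans/n$ has rank $m$, and its smallest positive eigenvalue is at least $\kappa^{-2}\sigma_m(C)^2/n$.
The matrix $A_0A_0^\trans/n-\bar\a_0\bar\a_0^\trans$ has range $L(W)$ and rank $m-1$.
By eigenvalue interlacing, its smallest positive eigenvalue obeys the same bound.

Since $\sigma_m(C)^2 \le n$, we have $\|\bar\a-\bar\a_0\| \le \epsilon \le \delta$.
Also, $\|\bar\a_0\| \lesssim 1$.
After subtracting $sI$, with $s$ as in the definition of $\epsilon$, the noisy versions of the two matrices therefore differ from the noiseless ones by $\lesssim \epsilon$.
For small $\delta$, their top $m$ and $m-1$ eigenvectors, respectively, are also their top singular vectors.
Now (F1) gives (ii).

Finally, (iii) follows from (ii) and $\uu_*^\trans\w_p=\|\uu_*\|^2 \ge \kappa^{-4}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm: weak}]
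Put $\theta=\tau+\sqrt\delta$.

\fbox{Step 1} \
Let $\x$ be a unit vector orthogonal to $U$.
Applying Weyl's inequality to $AA^\trans-nsI$, we get
\[
 \|A_0^\trans\x\|^2 \le \sigma_{r+1}(A_0)^2+2n\epsilon \le \|B(W)G\|^2+2n\epsilon.
\]
Hence $\|(I-UU^\trans)WH\| \le 2\|B(W)G\|+\sqrt{2n\epsilon}$.
Set $T=U^\trans W$.
Since $\sigma_r(H) \ge \sigma_m(C)$,
\begin{align} \label{Eq: U}
 \|W-UT\| \le 2\tau+\sqrt{2\delta} \le 2\theta.
\end{align}
As $\sigma_r(W) \ge 1/\kappa$, both $\|T\|$ and $\|T^{-1}\|$ are $\lesssim 1$.

\fbox{Steps 2 and 3} \
Put $\z_p=P_*(\w_p \odot \w_p)$.
Fix $p \ne q$ and $a,b \in \Real$.
Let $Y$ have the columns $\y_p=b(\w_q-\w_p)$ and $\y_q=a(\w_p-\w_q)$, and zeros elsewhere.
The column of $P_*\Phi'_W(Y)$ indexed by $\{p,q\}$ is $a\z_p+b\z_q$, and all its other columns vanish.
Since $\gamma(W)$ and $\|\w_p-\w_q\|$ are at least $1/\kappa$,
\begin{align} \label{Eq: pairwise}
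 \|a\z_p+b\z_q\| \ge \kappa^{-2}\sqrt{a^2+b^2}.
\end{align}

Let $a_p=\z_p^\trans\g_1$ and $b_p=\z_p^\trans\g_2$.
By (\ref{Eq: pairwise}), $b_p$ is Gaussian with standard deviation at least $\kappa^{-2}$.
Given $\g_2$, the variable $a_pb_q-a_qb_p$ is Gaussian with standard deviation at least $\kappa^{-2}|b_p|$.
A standard Gaussian lies in $[-\eta,\eta]$ with probability at most $\eta$.
We apply this with $\eta=1/(3\kappa^2)$ to these $m$ variables, and apply Markov's inequality to $\|\g_i\|^2$.
With probability at least $1-1/\kappa$, we obtain
\[
 \|\g_i\| \lesssim 1, \quad 1 \lesssim |b_p|, \quad 1 \lesssim |a_p/b_p-a_q/b_q| \quad (p \ne q).
\]

The matrices $W^\trans\diag(P_*\g_i)W$ for $i=1,2$ are diagonal, with the entries $a_p$ and $b_p$, respectively.
By (\ref{Eq: U}) and Lemma \ref{Lem: preprocessing}, they differ from $T^\trans Q_iT$ by $\lesssim \theta$.
Therefore
\begin{align*}
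 T^{-1}Q_2^{-1}Q_1T &= (T^\trans Q_2T)^{-1}(T^\trans Q_1T) \\
 &= \diag(a_1/b_1,\ldots,a_r/b_r)+E
\end{align*}
with $\|E\| \lesssim \theta$.
By (F2), after reordering, a multiple of $U\y_p$ is within $\lesssim \theta$ of $UT\e_p$, and hence of $\w_p$.
Lemma \ref{Lem: preprocessing} (iii) gives $\|X_0-W\|_F \lesssim \theta$.
In particular, $\|X_0-W\|_F \le 1/(6\kappa)$.

\fbox{Step 4} \
Summing squares row by row gives
\begin{align*}
 \|B(Y)\|_F &\le \|Y\|_F^2/\sqrt2, \\
 \|\Phi'_W(Y)\|_F &\le \sqrt{1+2r}\,\|Y\|_F, \\
 \|\Phi'_X(Y)-\Phi'_W(Y)\|_F &\le \sqrt2\,\|X-W\|_F\|Y\|_F.
\end{align*}
Suppose that $E_i=W-X_i$ satisfies $\|E_i\|_F \le 1/(6\kappa)$.
The smallest singular value of the linear map $J=P\Phi'_{X_i}$ is then at least
\[
 \frac1\kappa-\sqrt{1+2r}\,\|P-P_*\|-\frac{\sqrt2}{6\kappa} \ge \frac1{2\kappa}.
\]
Since $F$ is quadratic,
\[
 F(W)=F(X_i)+J(E_i)+P[O,B(E_i)].
\]
The update is $X_{i+1}=X_i-J^\dagger F(X_i)$, so
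\begin{align*}
 \|E_{i+1}\|_F &= \big\|J^\dagger\big(F(W)-P[O,B(E_i)]\big)\big\|_F \\
 &\le \tfrac14\|E_i\|_F+2\kappa\|F(W)\|_F.
\end{align*}
We have $P_*[W-\bar\a_0\one^\trans,B(W)]=O$, so Lemma \ref{Lem: preprocessing} gives $\|F(W)\|_F \lesssim \delta$.
Thus the bound $\|E_i\|_F \le 1/(6\kappa)$ persists for all $i$.
By induction, $\|E_t\|_F \le 4^{-t}+3\kappa\|F(W)\|_F$, which proves the theorem.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm: general}} \label{Appx: general}
Let $\PC_\EC$ be the span of the monomials $x^{\kk}$ with $\kk \in \EC$.
For a polynomial $f$, let $|f|$ be the largest absolute value of its coefficients.
Downward closure implies that every monomial in $\PC_\EC$ has degree at most $m$.
We first show that a map that nearly satisfies the product rule is nearly diagonal.

\begin{lem} \label{Lem: derivation}
Suppose that $\EC$ has no fold.
Let $D:\PC_\EC \to \PC_\EC$ be linear, and suppose that
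\begin{align} \label{Eq: product rule}
 |D(x_px^{\kk})-x_pDx^{\kk}-x^{\kk}Dx_p| \le \eta
\end{align}
whenever $\kk$ and $\kk+\e_p$ belong to $\EC$.
Then there is $\lam \in \Real^r$ such that $|Dx^{\kk}-(\lam^\trans\kk)x^{\kk}| \le 2m^3\eta$ for all $\kk \in \EC$.
\end{lem}
\begin{IEEEproof}
Define the differential operator $Z=\sum_p(Dx_p)\,\partial_p$.
It agrees with $D$ on the variables and satisfies the product rule exactly.
Multiplication by a variable preserves $|\cdot|$, so induction on the degree gives
\begin{align} \label{Eq: D and Z}
 |Dx^{\kk}-Zx^{\kk}| \le m\eta \quad (\kk \in \EC).
\end{align}
For $\vv \in \mathbb{Z}^r$, let $\lam_{\vv}(p)$ be the coefficient of $x^{\vv+\e_p}$ in $Dx_p$, taken to be zero if $\vv+\e_p \notin \EC$.
Then
\[
 Zx^{\kk}=\sum_{\vv}(\lam_{\vv}^\trans\kk)\,x^{\kk+\vv}.
\]
Since $Dx^{\kk} \in \PC_\EC$, inequality (\ref{Eq: D and Z}) implies
\begin{align} \label{Eq: leave}
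 |\lam_{\vv}^\trans\kk| \le m\eta \quad \text{if } \kk \in \EC \text{ and } \kk+\vv \notin \EC.
\end{align}
We claim that $|\lam_{\vv}(p)| \le m^2\eta$ for all $p$ and all $\vv \ne \zero$.
We may assume that $\vv+\e_p \in \EC$.
Then either $\vv(p)=-1$ or $\vv \ge \zero$.

Suppose that $\vv(p)=-1$.
All entries of $\lam_{\vv}$ other than the $p$th are then zero.
As $\vv+\e_p \ne \zero$, there is $q \ne p$ with $\vv(q) \ge 1$.
Since $(p,q)$ is not a fold, some $\kk \in \EC$ with $\kk(p) \ge 1$ has $\kk-\e_p+\e_q \notin \EC$.
Downward closure gives $\kk+\vv \notin \EC$, and (\ref{Eq: leave}) gives $|\lam_{\vv}(p)| \le m\eta$.

Suppose that $\vv \ge \zero$.
Then $\vv \in \EC$ by downward closure.
Applying (\ref{Eq: leave}) to the largest integer multiple of $\vv$ in $\EC$ gives $|\lam_{\vv}^\trans\vv| \le m\eta$.
Let $j$ be the largest integer with $\e_p+j\vv \in \EC$, so that $j \le m-1$.
Then (\ref{Eq: leave}) gives $|\lam_{\vv}(p)+j\lam_{\vv}^\trans\vv| \le m\eta$, and the claim follows.

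The claim shows that $|Zx^{\kk}-(\lam_{\zero}^\trans\kk)x^{\kk}| \le m^3\eta$.
Together with (\ref{Eq: D and Z}), this proves the lemma for $\lam=\lam_{\zero}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm: general}]
\fbox{Part (i)} \
The matrix $\Phi(W)$ consists of some of the columns of $\Phi_2(W)$, so Lemma \ref{Lem: preprocessing} applies.
Let $S_*$ be the basis that it provides.
Let $\Gamma_*$, $\Pi_*$ and $\LC_*$ be obtained by running steps 2 and 3 with $S_*$ in place of $S$.
Put $T=S_*^\trans\Phi(W)$, and denote its columns by $\bm{t}_{\kk}$.
Then $\|T\|$ and $\|T^{-1}\|$ are $\lesssim 1$.

The matrices $\Gamma_*$ and $\Phi_2(W)$ have the same range.
Each column of $\Phi_2(W)$ is the image under $\Gamma_*$ of a vector of the form $(\bm{t}_{\kk},\zero)$ or $(\zero,\bm{t}_{\kk} \otimes \bm{t}_{\kk'})$, whose norm is $\lesssim 1$.
Hence $\Gamma_*$ has rank $M$, and $1 \lesssim \sigma_M(\Gamma_*)$.
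Since $\|\Gamma-\Gamma_*\| \lesssim \delta$, (F1) gives $\|\Pi-\Pi_*\| \lesssim \delta$.
It follows that $\|\LC-\LC_*\| \lesssim \delta$.

Identify $D \in \Real^{m \times m}$ with the map on $\PC_\EC$ whose matrix in the monomial basis is $T^{-1}DT$.
Let $\DC_*$ be the $r$-dimensional space of the matrices
\[
 D_{\lam}=T\,\diag(\lam^\trans\kk \mid \kk \in \EC)\,T^{-1}, \quad \lam \in \Real^r.
\]
A vector in the kernel of $\Gamma_*$ represents an expression $f+\sum_if_ig_i$, with $f,f_i,g_i \in \PC_\EC$, that vanishes at the rows of $W$.
Its exponents lie in $\EC_2$, so it is the zero polynomial.
Applying $\sum_p\lam(p)x_p\partial_p$ to this identity shows that $\LC_*(D_{\lam})=O$.

Conversely, let $\kk$ and $\kk+\e_p$ belong to $\EC$.
The vector $(\bm{t}_{\kk+\e_p},-\bm{t}_{\e_p} \otimes \bm{t}_{\kk})$ lies in the kernel of $\Gamma_*$ and has norm $\lesssim 1$.
Its image under $\LC_*(D)$ is the polynomial in (\ref{Eq: product rule}) evaluated at $W$.
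That polynomial has its exponents in $\EC_2$, so (\ref{Eq: product rule}) holds with $\eta \lesssim \|\LC_*(D)\|_F$.
Lemma \ref{Lem: derivation} now gives
\[
 \min_{\lam}\|D-D_{\lam}\|_F \lesssim \|\LC_*(D)\|_F.
\]
Thus the kernel of $\LC_*$ is $\DC_*$, and the reciprocal of its smallest positive singular value is $\lesssim 1$.
By (F1), the projectors onto $\DC$ and $\DC_*$ differ by $\lesssim \delta$.

Let $\hat D$ and $D_{\lam}$ be the projections of the Gaussian matrix in step 4 onto $\DC$ and $\DC_*$.
For distinct $\kk,\kk' \in \EC$, the eigenvalue gap $\lam^\trans(\kk-\kk')$ is a linear functional on $\DC_*$.
Its absolute value is at least one at some $D_{\e_p}$, and $\|D_{\e_p}\|_F \lesssim 1$.
Hence the gap is Gaussian with standard deviation at least $\kappa^{-c}$ for an absolute $c$.
We take a union bound over the pairs and apply Markov's inequality to the norm of the Gaussian matrix.
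With probability at least $1-1/\kappa$, all gaps satisfy $1 \lesssim |\lam^\trans(\kk-\kk')|$, and $\|\hat D-D_{\lam}\| \lesssim \delta$.

Apply (F2) to $T^{-1}\hat DT$.
The eigenvectors of $\hat D$ can then be indexed by $\EC$ so that a multiple of $S\y_{\kk}$ is within $\lesssim \delta$ of $\w^{\kk}$.
Here $\kappa^{-1} \le \|\w^{\kk}\| \le \kappa$.
We have $\uu_*^\trans\w^{\kk}=0$ for nonlinear $\kk$, whereas $\uu_*^\trans\w_p \ge \kappa^{-4}$.
Hence step 5 selects exactly the indices $\e_1,\ldots,\e_r$.
Lemma \ref{Lem: preprocessing} (iii) gives the error bound.

\fbox{Part (ii)} \
Substitute $(1-s)x_p+sx_q$ for $x_p$ in $x^{\kk}$.
The result is a combination of monomials with the exponents $\kk-j\e_p+j\e_q$ for $0 \le j \le \kk(p)$.
These exponents belong to $\EC$, by repeated use of the fold.
Hence $\Phi(W_s)=\Phi(W)R_s$, where $R_s$ is continuous in $s$, block diagonal by degree, and equal to $I$ at $s=0$.

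When the exponents are ordered by $\kk(p)$, the matrix $R_s$ is triangular with the diagonal entries $(1-s)^{\kk(p)}$.
It is therefore invertible.
The columns of its linear block sum to one, and the same is true of the inverse of that block.
Thus $C_s=R_s^{-1}C$ has the required properties.
\end{IEEEproof}

\end{document}
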